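# On asymptotes, strong separation, and convex duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ujvári showed that, for a convex set $C_1$ and a polyhedron $C_2$, the sets $AC_1$ and $-C_2$ are strongly separable exactly when $-C_1$ and $A^{-1}(C_2)$ are. We determine all pairs of nonempty finite-dimensional convex sets for which this equivalence holds for every matrix $A$ and all translates of the two sets: the unbounded part of $C_1$ must have smaller dimension than every asymptote of $C_2$. A finer inequality of the same kind is necessary and sufficient when $0\in C_2$ and only $C_1$ is translated. We also obtain a chain of $n$ maximal strong separation theorems in $\mathbb R^n$, and characterize the pairs with $C_2$ closed for which $(AC_1)+C_2$ is closed for every $A$. Finally, under the weak Slater condition, we extend Ujvári's Lagrange duality theorem to non-polyhedral constraints that satisfy a closedness condition along one subspace.

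**Mathematics Subject Classifications (2000).** 90C46, 90C25, 52A20, 52A41.

## 1 Introduction

Let $A$ be an $m$ by $n$ real matrix, and let $C_1\subseteq\mathbb R^n$, $C_2\subseteq\mathbb R^m$ be nonempty convex sets. The identity $C_1+A^{-1}(C_2)=A^{-1}((AC_1)+C_2)$ always holds. We ask when it survives taking closures, that is, when

$$\operatorname{cl}\,(C_1+A^{-1}(C_2))=A^{-1}(\operatorname{cl}\,((AC_1)+C_2)).\tag{1}$$

Our notation follows [10]. We write $\operatorname{ri}C$, $\operatorname{cl}C$ and $\operatorname{rec}C$ for the relative interior, closure and recession cone of a convex set $C$. The barrier cone $\operatorname{bar}C$ consists of the linear functions bounded below on $C$. Nonempty convex sets $X$ and $Y$ are *strongly separable* if and only if $0\notin\operatorname{cl}(X-Y)$ ([8], Theorem 11.4). We regard the empty set as strongly separable from every set.

We start from two results of Ujvári.

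**THEOREM 1.1** ([10], Theorem 2.2). *If $0\notin\operatorname{cl}((AC_1)+C_2)$, then $0\notin\operatorname{cl}(C_1+A^{-1}(C_2))$. The converse holds if $C_2\subseteq A(\mathbb R^n)$, or if $C_2$ is a polyhedron.*

Equation (1) says precisely that the converse holds for every translate of $C_1$. An example in [10] shows that it can fail for closed convex sets.

For the second result, let $C,P\subseteq\mathbb R^n$ be convex sets, and let $K\subseteq\mathbb R^m$, $R\subseteq\mathbb R^l$ be convex cones containing the origin. Write $w\le_R w'$ for $w'-w\in R$, and $R^*$ for the dual cone. A mapping $h:P\to\mathbb R^l$ is *$R$-convex* if its epigraph

$$[h]_R:=\{(x,w):x\in P,\ h(x)\le_R w\}$$

is convex. Let $h$ be $R$-convex, let $g:C\to\mathbb R^m$ be $K$-convex, and let $f:C\to\mathbb R$ be convex. Consider the programs

$$\begin{array}{ll}(LP):&\inf f(x),\ \ g(x)\le_K0,\ h(x)\le_R0,\ x\in C\cap P,\\ (LD):&\sup\ \inf\{(f+y^Tg+z^Th)(x):x\in C\cap P\},\ \ y\in K^*,\ z\in R^*,\end{array}$$

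with optimal values $v_{LP}\ge v_{LD}$. A *weak Slater point* is a point $x_0\in P\cap\operatorname{ri}C$ with $-g(x_0)\in\operatorname{ri}K$ and $h(x_0)\le_R0$.

**THEOREM 1.2** ([10], Theorem 4.1). *Suppose that $P$, $R$ and $[h]_R$ are polyhedral, and that a weak Slater point exists. Then $v_{LP}=v_{LD}$, and $v_{LD}$ is attained if it is finite.*

(The objective in [10] has an additional polyhedral summand. It extends to a finite convex function on $\mathbb R^n$, so it can be absorbed into $f$.)

Our results use four invariants of a nonempty convex set $C\subseteq\mathbb R^d$. The first two measure how unbounded $C$ is, and the other two how far its projections stay closed.

- Let $\mathcal U(C):=(\operatorname{bar}C\cap-\operatorname{bar}C)^\perp$ and $\omega(C):=\dim\mathcal U(C)$. Thus $\mathcal U(C)$ is the smallest subspace $U$ such that $C$ is *bounded modulo* $U$, that is, contained in the sum of $U$ and a bounded set.
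- A *cap* of $C$ is a set $\{x\in C:a^Tx\le\gamma\}$, where $0\ne a\in\operatorname{bar}C$ and $\gamma>\inf_C a^Tx$. Let $\beta(C)$ be the largest value of $\omega$ on the caps of $C$. The whole space has no caps, and we put $\beta(\mathbb R^d):=-1$.
- Let $\tau(C)$ be the least dimension of a subspace $U$ for which $C+U$ is not closed. This is the least dimension of an *asymptote* of $C$, an affine set disjoint from $C$ but at distance zero from it.
- Call a convex set $Y$ *radially closed at* $y_0\in Y$ if $[y_0,y)\subseteq Y$ for all $y\in\operatorname{cl}Y$. For $y_0\in C$, let $\alpha(C,y_0)$ be the least dimension of a subspace $U$ for which $C+U$ is not radially closed at $y_0$.

The value of $\tau$ or $\alpha$ is $\infty$ if there is no such subspace. Clearly $\beta\le\omega$ and $\tau\le\alpha$.

The main results are in Section 2. Equation (1) holds for all $A$ and all translates of $C_2$ if and only if $\omega(C_1)<\tau(C_2)$. For a fixed $C_2$ containing the origin, it holds for all $A$ if and only if $\beta(C_1)<\alpha(C_2,0)$. For one prescribed matrix these conditions are only sufficient. Section 3 treats closedness, and Section 4 extends Theorem 1.2.

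The closest earlier work concerns the two ends of these scales. The closed sets with $\beta\le0$ are the continuous sets of Gale and Klee [2]. The sets with $\tau=\infty$ were studied by Klee [3], and include the solution sets of finite systems of convex polynomial inequalities (see [7]). Klee [4] showed that each of these two classes gives a maximal strong separation theorem. For conic programs, the question of which cones exclude duality gaps is studied in [9], [11] and [6]. Removing recession directions one at a time is also an established device, see [1] and [5]. To our knowledge, the exact trade-off between the two sets and the intermediate levels of the scales are new.

## 2 Strong separation

In this section we find all pairs of convex sets for which (1) holds independently of the matrix.

A *flag* of a convex set $C$ is a possibly empty sequence of linearly independent vectors $d_1,\dots,d_k$ such that

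$$d_i\in\operatorname{rec}\operatorname{cl}\,(C+\operatorname{span}\{d_1,\dots,d_{i-1}\})\qquad(i=1,\dots,k).$$

An initial segment of a flag is a flag. A flag of $C$ is also a flag of every convex set containing $C$.

**LEMMA 2.1.** *Let $C$ be a nonempty convex set. Then,*

*a) $\mathcal U(C)\subseteq C-C$,*

*b) $\mathcal U(C)$ is spanned by a flag of $C$,*

*c) if $\dim U=\tau(C)$ and $C+U$ is not closed, then $U$ is spanned by a flag of $C$,*

*d) the same holds if $\dim U=\alpha(C,y_0)$ and $C+U$ is not radially closed at $y_0$.*

*Proof.* a) The barrier cone of $C-C$ is the subspace $\mathcal U(C)^\perp$. Hence $\operatorname{rec}\operatorname{cl}(C-C)=\mathcal U(C)$ by [8], Corollary 14.2.1. By symmetry $0\in\operatorname{ri}(C-C)$, and the statement follows from [8], Corollary 8.3.1.

For the other parts, given a subspace $U$, take a longest flag of $C$ contained in $U$, and let $U'$ be its span. By maximality,

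$$U\cap\operatorname{rec}\operatorname{cl}(C+U')=U'.\tag{2}$$

b) Let $U=\mathcal U(C)$. The set $\operatorname{cl}(C+U')$ is bounded modulo $U$, so its recession cone lies in $U$. By (2) this cone equals $U'$. Thus $C$ is bounded modulo $U'$, and $U'=U$.

c), d) By (2) and [8], Theorem 9.1, we have $\operatorname{cl}(C+U)=\operatorname{cl}(C+U')+U$. So if $C+U'$ is closed, or radially closed at $y_0$, then $C+U$ has the same property. The minimality of $\dim U$ forces $U'=U$. $\square$

**LEMMA 2.2.** *Let $d_1,\dots,d_k$ be a flag of $C_1$, and let $e_1,\dots,e_k$ be a flag of $C_2$ with span $U$. If $Ad_i=-e_i$ for all $i$, then*

$$\operatorname{cl}((AC_1)+C_2)=\operatorname{cl}((AC_1)+C_2+U).$$

*Proof.* Denote the left hand side by $Z$. Let $V_i$ and $U_i$ be the spans of the first $i$ members of the two flags. We show by induction that $Z+U_i=Z$. If this holds for $i-1$, then $AV_{i-1}=U_{i-1}$ gives

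$$Z\supseteq A\operatorname{cl}(C_1+V_{i-1})+\operatorname{cl}(C_2+U_{i-1}).$$

So $Z$ contains half-lines in both directions $-e_i$ and $e_i$. As $Z$ is closed and convex, $Z+\mathbb Re_i=Z$. $\square$

**THEOREM 2.1.** *Let $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$ be nonempty convex sets with $0\in C_2$. The following statements are equivalent:*

*a) equation (1) holds for every $m$ by $n$ matrix $A$,*

*b) $\beta(C_1)<\alpha(C_2,0)$.*

*Proof.* b)⇒a). Since $\beta$ is translation invariant, it suffices to prove the converse implication of Theorem 1.1. Suppose that $0\notin\operatorname{cl}(C_1+A^{-1}(C_2))$. Then there is a vector $a$ such that

$$\mu_1:=\inf\{a^Tx:x\in C_1\},\qquad\mu_2:=\inf\{a^Tv:Av\in C_2\}$$

are finite and $\mu_1+\mu_2>0$. As $0\in C_2$, we have $\mu_2\le0$. Hence $\mu_1>0$ and $a\ne0$.

Assume that $Ax_j+y_j\to0$ for some $x_j\in C_1$, $y_j\in C_2$. Put $\theta_j:=\mu_1/a^Tx_j\in(0,1]$, and fix $\bar x\in C_1$. The points $\theta_jx_j+(1-\theta_j)\bar x$ lie in the cap

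$$F:=\{x\in C_1:a^Tx\le\mu_1+a^T\bar x\}.$$

Therefore the sequence $\theta_jx_j$ is bounded modulo $V:=\mathcal U(F)$. Along a subsequence, $\theta_jx_j+v_j\to x$ for suitable $v_j\in V$. The function $a^Tx$ is bounded on $F$, so $a\perp V$, and the limit point satisfies $a^Tx=\mu_1$.

We have $\theta_jy_j\in C_2$, and

$$\theta_jy_j-Av_j=\theta_j(Ax_j+y_j)-A(\theta_jx_j+v_j)\to-Ax.$$

Thus $-Ax\in\operatorname{cl}(C_2+AV)$. Since $\dim AV\le\beta(C_1)<\alpha(C_2,0)$, the set $C_2+AV$ is radially closed at $0$. So for each $t\in(0,1)$ there is $v\in V$ with $A(v-tx)\in C_2$. This gives $\mu_2\le-t\mu_1$. Letting $t\to1$ contradicts $\mu_1+\mu_2>0$.

a)⇒b). Suppose that $k:=\alpha(C_2,0)\le\beta(C_1)$. Choose a $k$-dimensional subspace $U$, a point $p\in\operatorname{cl}(C_2+U)$ and a number $t_0\in(0,1)$ with $t_0p\notin C_2+U$. By convexity,

$$tp\notin C_2+U\qquad(t\ge t_0).\tag{3}$$

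By Lemma 2.1 d), $U$ is spanned by a flag $e_1,\dots,e_k$ of $C_2$.

Choose a cap $F$ of $C_1$ with $\omega(F)\ge k$, and let $a$ be its defining vector. Lemma 2.1 b), applied to $F$, gives a flag $d_1,\dots,d_k$ of $C_1$ orthogonal to $a$. Equation (1) is invariant under translations of $C_1$, so we may assume that $\inf_{C_1}a^Tx=1$. Take vectors $c_i$ with $c_i^Td_j=\delta_{ij}$, and define

$$Ax:=-(a^Tx)\,p-\sum_{i=1}^k(c_i^Tx)\,e_i.$$

If $Av\in C_2$, then $(-a^Tv)p\in C_2+U$, so $a^Tv>-t_0$ by (3). Hence the linear function defined by $a$ is at least $1-t_0>0$ on $C_1+A^{-1}(C_2)$. The origin is therefore not in the left hand side of (1).

On the other hand $Ad_i=-e_i$. By Lemma 2.2, the set $\operatorname{cl}((AC_1)+C_2)$ contains $Ax+p+U$ for every $x\in C_1$. In particular it contains $(1-a^Tx)p$. Letting $a^Tx\to1$ shows that the origin is in the right hand side of (1). $\square$

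If $y_0=Av_0\in C_2$, we can apply the theorem to $C_1+v_0$ and $C_2-y_0$. This gives the following.

**COROLLARY 2.1.** *Equation (1) holds for a given matrix $A$ if $\beta(C_1)<\alpha(C_2,y_0)$ for some $y_0\in C_2\cap A(\mathbb R^n)$.* $\square$

The next theorem also allows $A^{-1}(C_2)$ to be empty.

**THEOREM 2.2.** *Let $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$ be nonempty convex sets. The following statements are equivalent:*

*a) equation (1) holds for every $m$ by $n$ matrix $A$ and every translate of $C_2$,*

*b) $\omega(C_1)<\tau(C_2)$.*

*Proof.* b)⇒a). Condition b) is translation invariant. If $A^{-1}(C_2)\neq\emptyset$, then Corollary 2.1 applies, because $\beta\le\omega$ and $\tau\le\alpha$.

It remains to show that $A^{-1}(C_2)\ne\emptyset$ whenever the right hand side of (1) is nonempty. Let $Ax_j+y_j\to Au$ with $x_j\in C_1$, $y_j\in C_2$, and put $V:=\mathcal U(C_1)$. Along a subsequence, $x_j+v_j\to x$ for suitable $v_j\in V$. Then

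$$A(u-x)\in\operatorname{cl}(C_2+AV)=C_2+AV,$$

so $C_2$ meets the range of $A$.

a)⇒b). Suppose that $k:=\tau(C_2)\le\omega(C_1)$. Choose a $k$-dimensional subspace $U$ for which $C_2+U$ is not closed. After translating $C_2$, we have $0\in\operatorname{cl}(C_2+U)\setminus(C_2+U)$.

By Lemma 2.1 there are a flag $e_1,\dots,e_k$ of $C_2$ spanning $U$ and a flag $d_1,\dots,d_k$ of $C_1$. Take a matrix $A$ with range $U$ and with $Ad_i=-e_i$. Then $A^{-1}(C_2)=\emptyset$, while Lemma 2.2 gives

$$\operatorname{cl}((AC_1)+C_2)=\operatorname{cl}(C_2+U)\ni0.$$

So (1) fails. $\square$

Both converse statements of Theorem 1.1 are special cases. Polyhedra have $\tau=\infty$. Also $\alpha(C_2,y_0)=\infty$ for $y_0\in\operatorname{ri}C_2$, since then $y_0\in\operatorname{ri}(C_2+U)$ for every $U$.

Finally, we show that all levels of the two scales occur. (For asymptotes of prescribed dimension, compare [3].) A $k$-dimensional proper subspace has $\beta=\omega=k$. For a nonempty closed convex set $Y$, let

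$$\widehat Y:=\{(y,t):y\in Y,\ \|y\|^2\le t\}.$$

The recession cone of $\widehat Y$ is generated by $e:=(0,1)$. If $e\notin U$, then $\widehat Y+U$ is closed. If $e\in U$, then $U=U'\times\mathbb R$ and $\widehat Y+U=(Y+U')\times\mathbb R$. Hence

$$\tau(\widehat Y)=\tau(Y)+1,\qquad\text{and}\qquad\alpha(\widehat Y,0)=\alpha(Y,0)+1\ \text{ if }0\in Y.\tag{4}$$

Let $Y_1:=\{(s,t,r):s,t\ge0,\ r^2\le st\}$ and $Y_{k+1}:=\widehat{Y_k}$. The set

$$Y_1+\mathbb R(1,0,0)=\{t>0\}\cup\{t=r=0\}$$

is not radially closed at $0$. By (4), $\tau(Y_k)=\alpha(Y_k,0)=k$. For example, with $C_2=Y_2$, equation (1) holds for all $A$ when $C_1$ is a line. It fails for some $A$ when $C_1$ is a plane in $\mathbb R^3$.

We will also use the sets

$$H_1:=\{(s_0,s_1):s_0>0,\ s_0s_1\ge1\},\qquad H_{k+1}:=\widehat{H_k}.$$

Here $\tau(H_k)=k$. The unit vectors of the coordinates $s_k,\dots,s_1$, in this order, form a flag of $H_k$. Adding their span to $H_k$ gives the open halfspace $\{s_0>0\}$. Every set $H_1+U$ is open or closed, so $\alpha(H_1,y_0)=\infty$ for all $y_0\in H_1$. Thus the criteria of Theorems 2.1 and 2.2 are different.

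## 3 Closedness

In this section we use the same invariants to decide when disjointness implies strong separability.

For an integer $k\ge0$, define two classes of nonempty convex subsets of $\mathbb R^n$:

$$\mathcal Y_k:=\{Y:\tau(Y)>k\},\qquad\mathcal X_k:=\{X\in\mathcal Y_k:\beta(X)\le k\}.$$

All their members are closed.

**THEOREM 3.1.** *a) If $X\in\mathcal X_k$ and $Y\in\mathcal Y_k$ are disjoint, then they are strongly separable.*

*b) For $0\le k\le n-1$, adding any further nonempty convex set to either class makes a) false.*

*Proof.* a) Choose $a\ne0$ with $\inf_Xa^Tx\ge\sup_Ya^Ty$. Let $F$ be a cap of $X$ defined by $a$, and put $V:=\mathcal U(F)$. Then $a\perp V$ and $\dim V\le k$.

Take a subspace $U\subseteq V$ of largest dimension for which $X+U$ and $Y+U$ are disjoint. Both of these sets are closed. Suppose that they have a common recession direction $d\notin U$.

The separation by $a$ forces $a^Td=0$. For $x\in F$, the half-line $x+\mathbb R_+d$ therefore lies in $F+U$, and so $d\in V$. Moreover, the two sets remain disjoint after adding $\mathbb Rd$. Indeed, suppose that $x+\lambda d=y$ with $x\in X+U$ and $y\in Y+U$. Then $y$ is a common point if $\lambda\ge0$, and $x$ is a common point if $\lambda<0$. This contradicts the choice of $U$.

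Hence, modulo $U$, the two closed sets have no common recession direction. They are strongly separable by [8], Corollary 11.4.1, and so are $X$ and $Y$.

b) A set with $\tau\le k$ has an asymptote of dimension at most $k$, and this affine set belongs to both classes. So it remains to consider a set $X$ with $j:=\beta(X)>k$.

Choose a cap $F$ of $X$, defined by $a$, such that $V:=\mathcal U(F)$ has dimension $j$. Let $d_1,\dots,d_j$ be a flag of $F$ spanning $V$. As $F$ is bounded modulo $V$, there is $x^*\in\operatorname{cl}(X+V)$ with $a^Tx^*=\inf_Xa^Tx$. Let $Y$ be the image of $H_j$ under the injective affine mapping

$$(s_0,\dots,s_j)\mapsto x^*-s_0a+\sum_{i=1}^js_{j+1-i}\,d_i.$$

Such mappings preserve $\tau$, so $Y\in\mathcal Y_k$. We have $a^Ty<a^Tx^*$ on $Y$, so $X\cap Y=\emptyset$.

The vectors $d_1,\dots,d_j$ form a flag of both $X$ and $Y$, and $x^*\in\operatorname{cl}(Y+V)$. Lemma 2.2 with $A=-I$ gives $0\in\operatorname{cl}(Y-X+V)=\operatorname{cl}(Y-X)$. $\square$

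The examples of Section 2 show that these $n$ pairs of classes are distinct. The cases $k=0$ and $k=n-1$ are the two theorems from [4] mentioned in the introduction. We do not claim that the list contains every maximal strong separation theorem.

**THEOREM 3.2.** *Let $C_1\subseteq\mathbb R^n$ be a nonempty convex set. Let $C_2\subseteq\mathbb R^m$ be a nonempty closed convex set whose lineality space $W$ has codimension $r$. The following statements are equivalent:*

*a) $(AC_1)+C_2$ is closed for every $m$ by $n$ matrix $A$,*

*b) $\omega(C_1)<\tau(C_2)$, and $BC_1$ is closed for every $r$ by $n$ matrix $B$.*

*Proof.* Projecting onto $W^\perp$ changes neither $\tau(C_2)$ nor the closedness of the sum. So we may assume that $W=\{0\}$ and $r=m\ge1$, the case $r=0$ being trivial.

b)⇒a). Let $u\notin(AC_1)+C_2$, and put $X:=u-AC_1$ and $k:=\omega(C_1)$. Every projection of $X$ is a translate of a set $BC_1$, so $\tau(X)=\infty$. Also $\beta(X)\le\omega(X)\le k$. By Theorem 3.1 a), the disjoint sets $X$ and $C_2$ are strongly separable. Thus $u\notin\operatorname{cl}((AC_1)+C_2)$.

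a)⇒b). Statement a) implies (1) for every $A$ and every translate of $C_2$. Theorem 2.2 gives $\omega(C_1)<\tau(C_2)$.

Suppose that $p\in\operatorname{cl}(BC_1)\setminus BC_1$. Choose $a\ne0$ with $a^Tp\le a^Tx$ on $BC_1$. As $C_2$ contains no line, it has an exposed point $y$ ([8], Corollary 18.5.3 and Theorem 18.6). Let $y$ be the unique minimizer on $C_2$ of the linear function defined by $c\ne0$. Take an invertible matrix $M$ with $M^Tc=a$, and let $A:=MB$.

Then $Mp+y\in\operatorname{cl}((AC_1)+C_2)$. If $Mp+y=Mx+y'$ with $x\in BC_1$ and $y'\in C_2$, then $c^Ty'\le c^Ty$. This gives $y'=y$ and $x=p$, which is impossible. So $(AC_1)+C_2$ is not closed. $\square$

## 4 Lagrange duality

In this section $P$, $R$ and $[h]_R$ are only assumed to be convex. We replace their polyhedrality by a condition along a single subspace, determined by a level set of the program.

Let $x_0$ be a weak Slater point, and fix $\gamma>f(x_0)$. Put

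$$X_\lambda:=\{x\in C:g(x)\le_K0,\ f(x)\le\lambda\},\qquad S:=\{x\in P:h(x)\le_R0\},$$

$$T:=X_\gamma\cap S,\qquad U:=\mathcal U(T),\qquad Y:=[h]_R+(U\times\{0\}).$$

Note that $(x,0)\in Y$ if and only if $x\in S+U$.

**LEMMA 4.1.** *Suppose that $Y$ is radially closed at $(x_0,0)$. Then, for every $\lambda<v_{LP}$, the sets $(X_\lambda+U)\times\{0\}$ and $Y$ are strongly separable.*

*Proof.* We may assume that $x_0=0$.

First we check that $0\in\operatorname{ri}X_\gamma$. Given $x\in X_\gamma$, choose $\eta>0$ with $-\eta x\in C$. By $K$-convexity,

$$\eta g(x)+g(-\eta x)-(1+\eta)g(0)\in K,$$

so $g(-\eta x)\in\operatorname{span}K$. As $-g(0)\in\operatorname{ri}K$, for small $t>0$ we get

$$g(-t\eta x)\le_K(1-t)g(0)+tg(-\eta x)\le_K0.$$

Also $f(-t\eta x)\le\gamma$ for small $t$. The claim follows from [8], Theorem 6.4.

Next we show that

$$N:=X_\gamma\cap(S+U)\ \text{ is bounded modulo }U,\qquad f\ge v_{LP}\ \text{ on }N.\tag{5}$$

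Let $x\in N$, and choose $s\in S$ with $s-x\in U$. For $0<\varepsilon<1$, Lemma 2.1 a) gives $t_1,t_2\in T$ with $\varepsilon(t_1-t_2)=(1-\varepsilon)(s-x)$. The point

$$(1-\varepsilon)x+\varepsilon t_1=(1-\varepsilon)s+\varepsilon t_2$$

lies in both $X_\gamma$ and $S$, hence in $T$. Taking $\varepsilon=1/2$ yields $x\in2T-T$. Moreover $v_{LP}\le(1-\varepsilon)f(x)+\varepsilon\gamma$, and we may let $\varepsilon\to0$. This proves (5).

Now suppose that $x_j\in X_\lambda+U$ and that the distance from $(x_j,0)$ to $Y$ tends to zero. We may take $x_j\in U^\perp$. After passing to a subsequence, two cases are possible.

Case 1: $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to d$. For every $t\ge0$, convexity gives $td\in\operatorname{cl}(X_\gamma+U)$ and $(td,0)\in\operatorname{cl}Y$. Since $0\in\operatorname{ri}(X_\gamma+U)$ and $Y$ is radially closed at the origin,

$$\mathbb R_+d\subseteq(X_\gamma+U)\cap(S+U)=N+U.$$

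As $0\ne d\perp U$, this contradicts (5).

Case 2: $x_j\to p$. Then $(p,0)\in\operatorname{cl}Y$, so $tp\in S+U$ for $0<t<1$. Fix such a $t$ with $\lambda':=t\lambda+(1-t)\gamma<v_{LP}$. The points $q_j:=t(p-x_j)/(1-t)$ lie in $\operatorname{span}X_\gamma$ and tend to zero. Hence $q_j\in X_\gamma$ for large $j$, and

$$tp=tx_j+(1-t)q_j\in X_{\lambda'}+U.$$

So $X_{\lambda'}$ meets $S+U$, which again contradicts (5). $\square$

A closed convex set is *boundedly polyhedral* if its intersection with each polytope is a polyhedron.

**THEOREM 4.1.** *Let $x_0$ be a weak Slater point of $(LP)$, and let $T$ and $Y$ be defined as above. Then,*

*a) if $Y$ is radially closed at $(x_0,0)$, then $v_{LP}=v_{LD}$; in particular, this holds if*
$$\omega(T)<\alpha([h]_R,(x_0,0)),$$

*b) if $Y$ is closed and boundedly polyhedral, then in addition $v_{LD}$ is attained if it is finite.*

*Proof.* By weak duality we may assume that $v:=v_{LP}$ is finite.

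Suppose that a polyhedron $Q=\{(x,w):B_1x+B_2w\le b\}$ contains $[h]_R$, and that

$$x\in C,\quad g(x)\le_K0,\quad(x,0)\in Q\qquad\Longrightarrow\qquad f(x)\ge\lambda.\tag{6}$$

We show that $(LD)$ then has a solution with value at least $\lambda$. Since $B_1x_0\le b$, Theorem 1.2 applies with the affine constraint $B_1x\le b$. It gives $y\in K^*$ and $\nu\ge0$ such that

$$f(x)+y^Tg(x)+\nu^T(B_1x-b)\ge\lambda\qquad(x\in C).$$

Put $z:=-B_2^T\nu$. From $[h]_R\subseteq Q$ we obtain

$$\nu^T(B_1x-b)\le z^T(h(x)+w)\qquad(x\in P,\ w\in R).$$

Hence $z\in R^*$, and $f+y^Tg+z^Th\ge\lambda$ on $C\cap P$.

a) Let $\lambda<v$. If $X_\lambda=\emptyset$, take the whole space for $Q$. Otherwise Lemma 4.1 provides a closed halfspace $Q\supseteq Y$ disjoint from $X_\lambda\times\{0\}$. In both cases (6) holds, so $v_{LD}\ge\lambda$.

b) Take $x_j\in T$ with $f(x_j)\to v$. Along a subsequence, $x_j+u_j\to p$ for suitable $u_j\in U$, and $(p,0)\in Y$. Let

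$$Q:=(p,0)+\mathbb R_+(Y-(p,0)).$$

This set contains $Y$. It is a polyhedron, because $Y$ coincides with a polyhedron near $(p,0)$. We verify (6) with $\lambda=v$.

Suppose that $x^*$ satisfies the premises of (6), and that $f(x^*)<v$. For some $\theta\in(0,1)$, the point $p_\theta:=(1-\theta)p+\theta x^*$ has $(p_\theta,0)\in Y$. The points $(1-\theta)(x_j+u_j)+\theta x^*$ tend to $p_\theta$. For large $j$ they lie in $X_{\lambda'}+U$ for a fixed $\lambda'<v$. This contradicts Lemma 4.1. $\square$

Part b) contains Theorem 1.2. The case $\omega(T)=0$ of part a) covers programs with a bounded level set and closed $[h]_R$. Dual attainment cannot be added to part a), as the program $\inf\{x:x^2\le0\}$ shows.

Finally, we give an exact criterion for programs with an affine mapping in the constraint. Let $f$ be a finite convex function on $\mathbb R^n$, and let $C_2\subseteq\mathbb R^m$ be a convex set containing the origin. Consider

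$$\begin{array}{ll}(P_{A,u}):&\inf f(x),\ \ A(u-x)\in C_2,\\ (D_{A,u}):&\sup\ \inf\{f(x)+z^T(A(x-u)+y):x\in\mathbb R^n,\ y\in C_2\},\ \ z\in\mathbb R^m.\end{array}$$

Write $L_\lambda:=\{x:f(x)\le\lambda\}$. If $f(\bar x)<\lambda<\lambda'$, then convexity gives

$$L_\lambda\subseteq L_{\lambda'}\subseteq\bar x+\frac{\lambda'-f(\bar x)}{\lambda-f(\bar x)}\,(L_\lambda-\bar x).\tag{7}$$

These three sets have the same barrier cone, and a cap of each of the first two lies in a cap of the next. So $\beta(L_\lambda)$ has the same value for all $\lambda>\inf f$. Denote this value by $\beta(f)$.

**THEOREM 4.2.** *The optimal values of $(P_{A,u})$ and $(D_{A,u})$ are equal for every $m$ by $n$ matrix $A$ and every $u\in\mathbb R^n$ if and only if $\beta(f)<\alpha(C_2,0)$.*

*Proof.* Let $S':=u-A^{-1}(C_2)$ be the feasible set. Let $v_P$ and $v_D$ be the two optimal values. The choice $z=0$ and weak duality give $\inf f\le v_D\le v_P$.

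Suppose that $\beta(f)<\alpha(C_2,0)$, and let $\inf f<\lambda<v_P$. By Fenchel's theorem ([8], Theorem 31.1), $f$ has an affine minorant that is at least $v_P$ on $S'$. Hence $L_\lambda$ and $S'$ are strongly separable. By Theorem 2.1 there is a vector $z$ such that

$$z^TA(x-u)+\mu>0\quad(x\in L_\lambda),\qquad\text{where }\mu:=\inf_{C_2}z^Ty\in(-\infty,0].$$

Thus $f>\lambda$ on the set $\{x:z^TA(x-u)+\mu\le0\}$, which contains $u$. Theorem 1.2 gives a multiplier $\nu\ge0$ for this affine constraint, and $\nu z$ has dual value at least $\lambda$. Therefore $v_D=v_P$.

Conversely, suppose that $\beta(f)\ge\alpha(C_2,0)$, and fix $\lambda>\inf f$. Theorem 2.1 gives $A$ and $u$ with

$$Au\in\operatorname{cl}((AL_\lambda)+C_2),\qquad0\notin\operatorname{cl}(L_\lambda-S').$$

The first relation implies $v_D\le\lambda$. By (7), a linear function strongly separating $L_\lambda$ from $S'$ also separates $L_{\lambda'}$ from $S'$ strongly when $\lambda'>\lambda$ is close enough to $\lambda$. Hence $v_P\ge\lambda'>v_D$. $\square$

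**Conclusion.** Whether strong separability passes from the preimage to the image for all matrices and translates is decided by comparing two dimensions, one attached to each set. Polyhedra lie at one end of the resulting scale, and all intermediate levels occur. The same invariants give a chain of maximal separation theorems and an exact closedness criterion. They also give a Lagrange duality theorem under the weak Slater condition, in which the regularity required of the remaining constraints depends only on the unbounded part of a level set.
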